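# GAP LEVELS IN QUASICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Champion's property $\mathcal D(t)$ expresses that an infinitesimal relaxation of a quasiconvex constraint $h\le t$ changes the optimal value of no continuous convex objective. A convex $h$ can fail it at one level $t$ only. We determine the sets of levels at which a lower semi-continuous quasiconvex function on a separable Banach space can fail it. In the plane they are the $F_\sigma$ sets of the Sorgenfrey line. From dimension three on they are the Suslin sets, and in $\mathbb R^N$, $N\ge3$, each of them arises from a real analytic function without critical points. For functions with bounded sublevel sets, the sets bounded from below which arise are the empty set, the countable sets or the Suslin sets, according as the space is reflexive, is non-reflexive with separable dual, or has a non-separable dual. We also show that, for convex constraints in $\mathbb R^N$ with $N\ge 3$, the absence of a duality gap for all finite convex objectives is not a Borel property.

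**Keywords.** Duality gap, quasiconvex programming, property $\mathcal D$, Suslin sets, separable dual.

**MSC 2020.** 90C25, 90C26, 90C31, 46B10, 03E15.

## 1. Introduction

Let $E$ be a real Banach space and let $h:E\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous (l.s.c.) and quasiconvex. For a convex objective $f$, consider the programs

$$(P_t)\qquad v(t):=\operatorname{Inf}\,\{f(x)\,:\,h(x)\le t\}.$$

A method which satisfies the constraint only in the limit may return the right limit $v(t+)$ instead of $v(t)$. When $h$ is convex, the difference between these two values is the Lagrangian duality gap. Champion [4] introduced the property

$$\mathcal D(t)\qquad \bigcap_{s>t}\overline{\{h\le s\}+F}=\overline{\{h\le t\}+F}\quad\text{for every closed subspace }F\text{ of }E.$$

He proved that it holds if and only if $v(t+)=v(t)$ for every l.s.c. convex $f$ which is finite and continuous at some feasible point. We call $t$ a ***gap level*** of $h$ when $\mathcal D(t)$ fails.

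According to [4], a function with weakly compact sublevel sets has no gap level, and the only possible gap level of a convex function is its minimum. An example in the same paper shows that the second statement is false for quasiconvex functions. This raises the question studied here: *which sets of real numbers are the set of gap levels of a quasiconvex function?* To our knowledge it has not been considered before.

For a given objective, $v$ is monotone and so has only countably many jumps. One might therefore expect a theorem of Sard type, saying that most levels are good for all objectives at once. Theorem 4.2 shows that, for functions with bounded sublevel sets on a separable space $E$, such a theorem holds exactly when $E^*$ is separable. If $E^*$ is not separable, every Suslin set bounded from below occurs.

When unbounded sublevel sets are allowed, the answer for a separable space depends only on its dimension (corollary 3.3). In the plane, the gap levels may be exactly the rational numbers, or all the real numbers, but never exactly the irrational numbers. In $\mathbb R^3$ they may form any Suslin set, even if $h$ is real analytic and has strictly convex sublevel sets.

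In §2 we bound the set of gap levels and prepare the constructions. The finite dimensional case is solved in §3 and the coercive case in §4. In §5 we apply the same method to the duality gap of ordinary convex programs and compare the results with earlier work.

## 2. The gap levels of a quasiconvex function

Quasiconvex functions are always assumed proper and l.s.c., and finite sets count as countable. We write $B^*$ for the closed unit ball of $E^*$ with the weak* topology, $|\cdot|$ for the Euclidean norm, and $a_+:=\max\{a,0\}$. The map $\kappa(t):=\frac12+\frac1\pi\arctan t$ is an increasing homeomorphism of $\mathbb R$ onto $]0,1[$.

A subset of a Polish space $X$ is a *Suslin* (or analytic) set if it is the projection of a Borel subset of $X\times Y$ for some Polish space $Y$. Equivalently, it is the projection of a $G_\delta$ subset of $X\times\{0,1\}^{\mathbb N}$. Suslin sets are stable under continuous images, continuous preimages and finite intersections, and some Suslin subsets of $\mathbb R$ are not Borel; see [7, §14].

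**Definition 2.1.** *For a quasiconvex function $h$, we denote by $\Gamma(h)$ the set of real numbers $t$ such that $\{h\le t\}\ne\emptyset$ and $\mathcal D(t)$ fails. For $l\in E^*$ we set*
$$\sigma(t,l):=\sup\{l(x)\,:\,h(x)\le t\},$$
*and we say that $l$ jumps at $t$ if $-\infty<\sigma(t,l)<\sigma(t+,l)$.*

In [4] the level $t$ is required to be a value of $h$. This gives the same set $\Gamma(h)$ when $h$ is real valued and continuous, and the proofs of the results we quote from [4] only use that $\{h\le t\}\neq\emptyset$. The next lemma is the linear case of [4, theorem 2.6].

**Lemma 2.2.** *One has $t\in\Gamma(h)$ if and only if some $l\in E^*$ jumps at $t$.*

*Proof.* Suppose that $-\infty<\sigma(t,l)<c<\sigma(t+,l)$ and let $F:=\ker l$. The hyperplane $\{l=c\}$ lies in $\{h\le s\}+F$ for all $s>t$ and misses the closure of $\{h\le t\}+F$, so $t\in\Gamma(h)$.

Conversely, let $z$ belong to the left side of $\mathcal D(t)$ and not to the right side. Choose $l$ such that $l(z)$ exceeds the supremum of $l$ on $\{h\le t\}+F$. Then $l$ vanishes on $F$, and $\sigma(s,l)\ge l(z)>\sigma(t,l)$ for all $s>t$. □

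By monotonicity, a given form jumps at only countably many levels. In finite dimension, the usual recession argument locates the forms which may jump. If $\{h\le t\}\ne\emptyset$, we denote its recession cone by $R_t$. These cones increase with $t$, and $R_t=\bigcap_{s>t}R_s$.

**Lemma 2.3.** *Let $E=\mathbb R^N$. If $l$ jumps at $t$, then $l\le0$ on $R_t$ and $l(d)=0$ for some non-zero $d\in R_t$.*

*Proof.* The first claim holds because $\sigma(t,l)<+\infty$. Take $c>\sigma(t,l)$ and points $x_n$ with $h(x_n)\le t+\frac1n$ and $l(x_n)\ge c$. Since $h$ is l.s.c., the sequence $(x_n)$ has no cluster point, so $|x_n|\to+\infty$. Any cluster point $d$ of $x_n/|x_n|$ belongs to $R_s$ for all $s>t$, hence to $R_t$, and satisfies $l(d)\ge0$. □

**Proposition 2.4.** *Let $E$ be separable and let $h$ be quasiconvex on $E$.*

i. *The set $\Gamma(h)$ is Suslin.*

ii. *If $E^*$ is separable and the sublevel sets of $h$ are bounded, then $\Gamma(h)$ is countable.*

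*Proof.* i. The space $B^*$ is compact and metrizable; let $(V_k)$ be a countable base of its topology. Fix $c\in\mathbb R$. The sets $U_t:=\{l\in B^*:\sigma(t,l)>c\}$ are open and increase with $t$. Hence
$$\{(t,l)\in\mathbb R\times B^*:\sigma(t,l)>c\}=\bigcup_k\ \{t:V_k\subset U_t\}\times V_k ,$$
where each first factor is an interval. Thus $\sigma$ is Borel on $\mathbb R\times B^*$, and so is $\sigma(t+,l)=\inf_n\sigma(t+\frac1n,l)$. By lemma 2.2, $\Gamma(h)$ is the projection of a Borel set.

ii. If $\{h\le t\}\neq\emptyset$, the functions $\sigma(t,\cdot)$ and $\sigma(t+,\cdot)$ are Lipschitz for the norm of $E^*$. The forms which jump at $t$ therefore make up a norm open set. So in lemma 2.2 it suffices to test a fixed countable dense subset of $E^*$, and each of its elements jumps at countably many levels. □

For the converse statements we encode a Suslin set by two functions on a compact space.

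**Lemma 2.5.** *Let $A\subset\mathbb R$ be Suslin, and let $S$ be a compact metric space which contains a copy of the Cantor set. There exist a continuous $u:S\to[0,1]$ and an upper semi-continuous $w:S\to[0,1]$ such that, with $P:=\{w=0\}$,*

i. *$u(P)=\kappa(A)$;*

ii. *every $\theta\in P$ is the limit of points $\theta_j\notin P$ with $u(\theta_j)>u(\theta)$.*

*Proof.* Let $\Delta:=\{0,1\}^{\mathbb N}$, and regard the Cantor set $\Delta\times\Delta$ as a closed subset of $S$. Put $b(\xi):=\sum_{i\ge1}2^{-i}\xi_i$ for $\xi\in\Delta$. Let $A'$ be the set of those $\xi$ which have infinitely many zeros and satisfy $b(\xi)\in\kappa(A)$. Then $A'$ is Suslin and $b(A')=\kappa(A)$.

Choose a $G_\delta$ set $P\subset\Delta\times\Delta$ whose first projection is $A'$. Write $S\setminus P=\bigcup_{n\ge1}F_n$ with $F_n$ closed, and set $w:=\sum_n2^{-n}\mathbf 1_{F_n}$. Let $u:S\to[0,1]$ be a continuous extension of $(\xi,\zeta)\mapsto b(\xi)$. This gives i.

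For $\theta=(\xi,\zeta)\in P$, define $\theta_j$ by replacing all the digits of $\xi$ after the $j$-th one by $1$. This gives ii. □

**Definition 2.6.** *Let $A\subset\mathbb R$ and let $S$ be a compact metric space. An $A$-profile on $S$ is an l.s.c. function $\psi:\mathbb R\times S\to[0,1]$, non-decreasing in its first variable, such that*

(a) *$\psi(t+,\cdot)=\psi(t,\cdot)$ for every $t\notin A$;*

(b) *for every $t\in\mathbb R$, any continuous $\varphi:S\to\mathbb R$ with $\varphi\le\psi(t+,\cdot)$ satisfies $\varphi\le\psi(t,\cdot)$.*

A profile will prescribe the support functions of a family of convex sets along $S$. The role of (b) is to make each of these sets equal to the intersection of the larger ones, as sublevel sets must be.

**Lemma 2.7.** *Under the assumptions of lemma 2.5, there is an $A$-profile $\psi$ on $S$ such that*
$$\forall t\in A\quad\exists\,\theta\in S\qquad \psi(t,\theta)=0\ \text{ and }\ \psi(s,\theta)=1\text{ for all }s>t.\tag{2.1}$$

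*Proof.* Set $\psi(t,\theta):=0$ if $\kappa(t)\le u(\theta)$, and otherwise
$$\psi(t,\theta):=\frac{\kappa(t)-u(\theta)}{\kappa(t)-u(\theta)+w(\theta)}.$$
This function is l.s.c. on the open set where $\kappa(t)>u(\theta)$ and takes its least value elsewhere, so it is l.s.c. It is non-decreasing in $t$.

The function $\psi(\cdot,\theta)$ is continuous at $t$ unless $\theta\in P$ and $u(\theta)=\kappa(t)$, in which case it equals $\mathbf 1_{]t,+\infty[}$. Thus lemma 2.5.i gives (a) and (2.1). At such an exceptional pair $(t,\theta)$, the points of lemma 2.5.ii satisfy $\psi(t+,\theta_j)=0$. Hence $\varphi(\theta)=\lim\varphi(\theta_j)\le0$ for $\varphi$ as in (b). □

## 3. Gap levels in finite dimension

We say that $B\subset\mathbb R$ is *right-closed* if it contains the limit of every convergent decreasing sequence of its points. These are the closed sets of the Sorgenfrey line, whose topology is generated by the intervals $[a,c[$.

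**Theorem 3.1.** *If $h$ is quasiconvex on $\mathbb R^2$, then $\Gamma(h)$ is a countable union of right-closed sets. Conversely, every such union equals $\Gamma(h)$ for some Lipschitz quasiconvex function $h:\mathbb R^2\to\mathbb R$.*

*Proof.* Let $\{h\le t\}\ne\emptyset$. If $R_t=\{0\}$, no form jumps at $t$ by lemma 2.3. If $R_t$ contains a line $L$, the sets $\{h\le s\}$, $s\ge t$, are the preimages of nested closed intervals of $\mathbb R^2/L$. The endpoints of these intervals are right-continuous at $t$, and again no form jumps.

The remaining levels form an interval $I$. The union of the cones $R_t$, $t\in I$, is convex and contains no line, so we may assume that it lies in the closed upper half-plane. For $t\in I$, the cone $R_t$ is then the sector between two polar angles $\alpha(t)\le\beta(t)$ in $[0,\pi]$, with $\beta(t)-\alpha(t)<\pi$. By lemma 2.3, the only unit forms which may jump at $t$ are
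$$l_t:=(-\sin\beta(t),\cos\beta(t))\quad\text{and}\quad(\sin\alpha(t),-\cos\alpha(t)).\tag{3.1}$$
Singletons are right-closed, so countable sets may be neglected. By symmetry, it suffices to consider the levels $t\in\operatorname{int}I$ at which $l_t$ jumps.

The function $\beta$ is non-decreasing and right-continuous. Let $Z$ be the set of $t\in\operatorname{int}I$ such that $\beta(s)>\beta(t)$ for all $s>t$ in $I$. If $t\in\operatorname{int}I\setminus Z$, then $l_t=l_q$ for some rational $q\in I$. Hence $l_t$ jumps at $t$ for only countably many such $t$.

If $t\in Z$, then $l_t$ takes a positive value on $R_s$ for every $s>t$, so $\sigma(t+,l_t)=+\infty$. Thus the set of $t\in Z$ at which $l_t$ jumps is the union of the sets
$$B:=\{t\in Z\cap J\,:\,\sigma(t,l_t)\le n\},$$
where $n\in\mathbb N$ and $J\subset\operatorname{int}I$ is a compact interval with rational endpoints.

Let $t_j\in B$ decrease to $t$. For $s>t$ in $I$ and large $j$ we have $\beta(s)>\beta(t_j)\ge\beta(t)$, so $t\in Z\cap J$. If $h(x)\le t$, then $l_t(x)=\lim l_{t_j}(x)\le n$. Hence $t\in B$, and $B$ is right-closed.

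Conversely, let $A=\bigcup_nB_n$, where the sets $B_n$ are right-closed and, as we may assume, increasing. Each connected component of $\mathbb R\setminus B_n$ is an interval without a largest element. Therefore $\mathbb R\setminus B_n$ is a countable disjoint union of bounded intervals $[a,c[$. List the intervals obtained for all $n$, keeping repetitions, as a finite or infinite sequence $J_k=[a_k,c_k[$, $k\ge1$. Then
$$\nu(t):=\#\{k:t\in J_k\}=\#\{n:t\notin B_n\}$$
is finite if and only if $t\in A$. Define
$$H_k(t,y):=\begin{cases}2^{-k}y_+&\text{if }t<a_k,\\ (2^{-k}y-1)_+&\text{if }t\in J_k,\\ 0&\text{if }t\ge c_k,\end{cases}$$
$$H(t,y):=-t+(1-\kappa(t))\,y_++\sum_kH_k(t,y).$$
The function $H(t,y)+t$ is convex and $2$-Lipschitz in $y$, vanishes at $y=0$, and is non-increasing and right-continuous in $t$. Hence $h(y,z):=\inf\{t:z\ge H(t,y)\}$ is finite, and $\{h\le t\}$ is the epigraph of $H(t,\cdot)$. Moreover $h$ is Lipschitz, because $z\ge H(t,y)$ implies $z'\ge H(t+\delta,y')$ for $\delta=2|y-y'|+|z-z'|$.

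We have $R_t=\{z\ge p(t)y_+\}$, where the function
$$p(t):=1-\kappa(t)+\sum_{k\,:\,t<c_k}2^{-k}$$
is positive and strictly decreasing. By lemma 2.3, only the forms $-z$ and $l:=p(t)y-z$ have to be tested at $t$. The first does not jump, since its supremum on $\{h\le s\}$ is $s$. For the second, $\sigma(s,l)=+\infty$ when $s>t$, while
$$\sigma(t,l)=t+\sup_{y\ge0}\sum_{k\,:\,t\in J_k}\min\{2^{-k}y,1\}=t+\nu(t).$$
Therefore $\Gamma(h)=A$. □

In particular, $\mathbb Q$ and $\mathbb R$ occur in the plane, whereas $\mathbb R\setminus\mathbb Q$ does not. Indeed, if $\mathbb R\setminus\mathbb Q$ were a countable union of right-closed sets, Baire's theorem would make one of them dense in an open interval, and it would then contain that interval.

The proof also shows that, in the plane, jumps of finite size occur at only countably many levels. Both restrictions disappear in dimension three, even for very regular functions.

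**Theorem 3.2.** *Let $N\ge3$ and let $A\subset\mathbb R$ be a Suslin set. There exists a real analytic Lipschitz function $h:\mathbb R^N\to\mathbb R$, with no critical point and with strictly convex sublevel sets, such that $\Gamma(h)=A$. Moreover, $\sigma(t+,l)$ is finite whenever $l$ jumps at $t$.*

*Proof.* Let $m:=N-1$, let $S$ be the unit sphere of $\mathbb R^m$, and let $\psi$ be given by lemma 2.7.

*Step 1: a non-smooth model.* Set
$$g_0(t,y):=\max_{\theta\in S}\ \big(\langle\theta,y\rangle-\psi(t,\theta)\big).$$
This function is convex and $1$-Lipschitz in $y$, non-increasing in $t$, and satisfies $|y|-1\le g_0\le|y|$. It is upper semi-continuous, hence left-continuous in $t$. Property (b), applied to $\varphi(\theta)=\langle\theta,y\rangle-g_0(t+,y)$, shows that it is right-continuous in $t$. Taking monotone limits at $t=\pm\infty$, we extend $g_0$ to a continuous function on $[-\infty,+\infty]\times\mathbb R^m$.

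For all $t\in\mathbb R$, $y\in\mathbb R^m$ and $\theta\in S$, we have
$$\lim_{r\to+\infty}\big(g_0(t,y+r\theta)-r\big)=\langle\theta,y\rangle-\psi(t,\theta).\tag{3.2}$$
Indeed, the expression under the limit is the maximum over $\eta\in S$ of
$$\langle\eta,y\rangle-\psi(t,\eta)-r(1-\langle\eta,\theta\rangle).$$
This maximum is at least the right side of (3.2). The maximizers tend to $\theta$ as $r\to+\infty$, so the lower semi-continuity of $\psi$ gives the opposite inequality in the limit.

*Step 2: smoothing in $y$.* Let $g_1(t,\cdot)$ be the convolution of $g_0(t,\cdot)$ with the standard Gaussian density $\gamma$. Then $g_1$ is non-increasing in $t$, and $g_1-|y|$ is bounded. By dominated convergence, $g_1$ and all its derivatives in $y$ are continuous on $[-\infty,+\infty]\times\mathbb R^m$. The function $g_1$ also satisfies (3.2), because $|g_0(t,y+r\theta)-r|\le|y|+1$ for $r\ge0$ and $\gamma$ has mean zero.

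Let $t\in[-\infty,+\infty]$ and $e\neq0$. The distribution $\partial_e^2g_0(t,\cdot)$ is a non-negative measure. It is not zero, since $g_0(t,\cdot)$ is affine on no line. Its convolution with $\gamma$ is thus positive everywhere, so the Hessian $\nabla_y^2g_1$ is positive definite. By compactness of $[-\infty,+\infty]$, there is a continuous function $\varepsilon:\mathbb R^m\to\,]0,1]$, tending to $0$ at infinity, such that
$$\nabla_y^2g_1(t,y)\ge3\varepsilon(y)\,\mathrm{Id}\qquad\text{for all }(t,y).$$

*Step 3: smoothing in $t$.* Let $(\chi_k)_{k\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^m$ with compact supports. On $\mathbb R\times\operatorname{supp}\chi_k$, the function $g_1$ and its derivatives in $y$ of order at most two are uniformly continuous. Convolving $g_1$ in $t$ with a sufficiently concentrated non-negative mollifier, we obtain a $C^\infty$ function $g^k$, non-increasing in $t$, such that
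$$|\chi_k(g^k-g_1)|+\|\nabla_y^2\big(\chi_k(g^k-g_1)\big)\|\le2^{-k}\varepsilon(y).$$
The function $g_2(t,y):=\sum_k\chi_k(y)g^k(t,y)$ is $C^\infty$ and satisfies
$$|g_2-g_1|\le\varepsilon(y),\qquad\nabla_y^2g_2\ge2\varepsilon(y)\,\mathrm{Id},\qquad\partial_tg_2\le0.$$

By Whitney's approximation theorem [14, lemma 6], for every positive continuous function $\delta$ on $\mathbb R\times\mathbb R^m$ there is a real analytic $g$ such that all the partial derivatives of $g-g_2$ of order at most two are bounded pointwise by $\delta$. A suitable choice of $\delta$ gives
$$|g-g_1|\le2\varepsilon(y),\qquad\nabla_y^2g\ge\varepsilon(y)\,\mathrm{Id},\qquad\partial_tg\le\tfrac12 .$$
Then $g$ satisfies (3.2) and $g-|y|$ is bounded. Since $g(t,\cdot)$ is convex, this last fact implies $|\nabla_yg|\le1$.

*Step 4: the function $h$.* For $(y,z)\in\mathbb R^m\times\mathbb R$, let $h(y,z)$ be the unique solution $t$ of $g(t,y)-t=z$. By the implicit function theorem, $h$ is real analytic, with
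$$\nabla h=\frac{(\nabla_yg,\,-1)}{1-\partial_tg}.$$
This gradient is bounded and never vanishes. The set $\{h\le t\}$ is the epigraph of the strictly convex function $g(t,\cdot)-t$, and $R_t=\{z\ge|y|\}$.

By lemma 2.3, only the positive multiples of the forms $l_\theta(y,z):=\langle\theta,y\rangle-z$, $\theta\in S$, may jump. For each $y$, the function
$$r\mapsto\langle\theta,y+r\theta\rangle-g(t,y+r\theta)$$
is non-decreasing, and by (3.2) it tends to $\psi(t,\theta)$. Consequently
$$\sigma(t,l_\theta)=t+\sup_y\big(\langle\theta,y\rangle-g(t,y)\big)=t+\psi(t,\theta).$$
All jumps are therefore finite, and (a) and (2.1) give $\Gamma(h)=A$. □

**Corollary 3.3.** *Let $E\neq\{0\}$ be a separable Banach space. A set $A\subset\mathbb R$ equals $\Gamma(h)$ for some quasiconvex function $h$ on $E$ if and only if*

i. *$A$ is empty, when $\dim E=1$;*

ii. *$A$ is a countable union of right-closed sets, when $\dim E=2$;*

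iii. *$A$ is Suslin, when $3\le\dim E\le\infty$.*

*In each case $h$ may be chosen Lipschitz.*

*Proof.* Case i is observed in [4, §2], and case ii is theorem 3.1. In case iii, necessity is proposition 2.4.i. For sufficiency, take $h$ on $\mathbb R^3$ from theorem 3.2 and a continuous linear surjection $\pi:E\to\mathbb R^3$. A form which is bounded above on a sublevel set of $h\circ\pi$ factors through $\pi$. Hence $\Gamma(h\circ\pi)=\Gamma(h)$ by lemma 2.2. □

## 4. Gap levels in the coercive case

We call $h$ *coercive* if its sublevel sets are bounded. The constructions of §3 rely on recession directions, which are no longer available. We replace the sphere $S$ by a weak* compact family of linear forms. The integral argument in the next proof is that of Rainwater's theorem, as presented in [9].

**Lemma 4.1.** *Let $\psi$ be an $A$-profile on a compact metric space $S$, and let $\theta\mapsto l_\theta$ be a continuous map from $S$ to $B^*$. There is a $1$-Lipschitz quasiconvex function $h$ on $E$, with $\frac18\|x\|\le h(x)\le\|x\|$, whose sublevel sets for $t\ge0$ are*
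$$C_t:=\{x\,:\,\|x\|\le8t,\ \ l_\theta(x)\le t+\psi(t,\theta)\text{ for all }\theta\in S\}.$$
*This function satisfies $\Gamma(h)\subset A$.*

*Proof.* Set $h(x):=\inf\{t\ge0:x\in C_t\}$. Property (b), applied to $\varphi(\theta)=l_\theta(x)-t$, gives $C_t=\bigcap_{s>t}C_s$. Hence $\{h\le t\}=C_t$. The bounds on $h$ are immediate. If $x\in C_t$ and $\|x'-x\|\le\delta$, then $x'\in C_{t+\delta}$, so $h$ is $1$-Lipschitz. Since $0\le\sigma(s,l)\le8s\|l\|$ for $s\ge0$, we have $0\notin\Gamma(h)$.

Let $t>0$ with $t\notin A$. As $\psi$ is l.s.c., the set of pairs $(\lambda,\theta)$ with $\lambda\ge0$ and $\lambda(t+\psi(t,\theta))\le1$ is compact. Therefore
$$Q:=\{\lambda l_\theta\,:\,\theta\in S,\ \lambda\ge0,\ \lambda(t+\psi(t,\theta))\le1\}\ \cup\ \tfrac1{8t}B^*$$
is weak* compact. Moreover $0\in Q$ and $C_t=\{x:q(x)\le1\text{ for all }q\in Q\}$.

Let $l\ne0$, normalized by $\sigma(t,l)=1$. By the bipolar theorem, $l$ lies in the weak* closed convex hull of $Q$. By [9, proposition 1.2], there is then a Radon probability measure $\mu$ on $Q$ such that $l(x)=\int_Qq(x)\,d\mu(q)$ for all $x\in E$.

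Take any points $x_n\in C_{t+1/n}$. They form a bounded sequence, and (a) gives $\limsup_nq(x_n)\le1$ for every $q\in Q$. Fatou's lemma yields $\limsup_nl(x_n)\le1$. Hence $\sigma(t+,l)=1$, and $t\notin\Gamma(h)$. □

We shall use two classical theorems.

*James' theorem* [6]. If $E$ is not reflexive, there are sequences $(e_n)$ in the unit ball of $E$ and $(k_j)$ in $B^*$ such that $k_j(e_n)=\frac12$ for $j\le n$ and $k_j(e_n)=0$ for $j>n$.

*Stegall's theorem* [12, theorem 1]. If $E$ is separable and $E^*$ is not, there are a set $\Delta\subset B^*$ homeomorphic to $\{0,1\}^{\mathbb N}$ and vectors $x_V\in E$ with $\|x_V\|\le2$ such that
$$\sum_V\ \max_{\theta\in\Delta}|\theta(x_V)-\mathbf 1_V(\theta)|<+\infty.\tag{4.1}$$
Here $V$ runs over the cylinders of $\Delta$, that is, the sets obtained by fixing finitely many initial digits.

**Theorem 4.2.** *Let $E$ be a separable Banach space and let $A\subset\mathbb R$ be bounded from below. Then $A=\Gamma(h)$ for some coercive quasiconvex function $h$ on $E$ if and only if*

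i. *$A$ is empty, when $E$ is reflexive;*

ii. *$A$ is countable, when $E$ is not reflexive and $E^*$ is separable;*

iii. *$A$ is Suslin, when $E^*$ is not separable.*

*In each case $h$ may be chosen Lipschitz. The conditions remain necessary if $A$ is not bounded from below.*

*Proof.* Necessity is [4, lemma 2.4] in case i and proposition 2.4 in the other cases. For sufficiency in case i, take the norm. Since $\Gamma(h+c)=\Gamma(h)+c$, we may assume in the other cases that $A\subset[1,+\infty[$.

ii. Take the sequences of James' theorem. Passing to the same subsequence of indices in both, we may assume that $(k_j)$ converges weak* to some $k_\infty$, which vanishes at every $e_n$. On the compact space $S:=\{1,2,\dots,\infty\}$, the map $j\mapsto l_j:=\frac12(k_1-k_j)\in B^*$ is continuous. The vectors $x_n:=4e_n$ satisfy
$$l_j(x_n)=0\ \text{ for }j\le n,\qquad l_j(x_n)=1\ \text{ for }n<j\le\infty.$$
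Write $A=\{t_1,t_2,\dots\}$ and set
$$\psi(t,j):=\sum_i2^{-i}\min\{1,\,j(t-t_i)_+\}\quad(j<\infty),\qquad\psi(t,\infty):=\sum_{i\,:\,t_i<t}2^{-i}.$$
The functions $\psi(\cdot,j)$, $j<\infty$, are continuous and increase to $\psi(\cdot,\infty)$. It follows that $\psi$ is l.s.c. and satisfies (b). It also satisfies (a), so lemma 4.1 provides a function $h$ with $\Gamma(h)\subset A$.

For $s\ge1$, the vector $(s+\psi(s,n))x_n$ has norm at most $4(s+1)\le8s$. It belongs to $C_s$, because $\psi(s,n)\le\psi(s,j)$ for $j>n$. Letting $n\to\infty$, we get
$$\sigma(s,l_\infty)=s+\psi(s,\infty)\qquad\text{for all }s\ge1.$$
Thus $l_\infty$ jumps at every $t_i$, and $\Gamma(h)=A$.

iii. Let $S:=\Delta$ be given by Stegall's theorem, let $l_\theta:=\theta$, and let $\psi$ be given by lemma 2.7. Again lemma 4.1 provides $h$ with $\Gamma(h)\subset A$. Fix $t\in A$ and take $\theta$ as in (2.1), so that $\sigma(t,\theta)\le t$.

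Let $s>t$, and let $\varepsilon>0$ satisfy $(t+\frac12)\varepsilon\le s-t$. Since $\psi$ is l.s.c., we have $\psi(s,\cdot)>\frac12$ near $\theta$. By (4.1), a small enough cylinder $V$ containing $\theta$ then satisfies
$$\psi(s,\cdot)>\tfrac12\ \text{ on }V,\qquad|\eta(x_V)-\mathbf 1_V(\eta)|\le\varepsilon\ \text{ for all }\eta\in\Delta.$$
Set $x:=(t+\frac12)x_V$. Then $\|x\|\le8s$, $\eta(x)\le s+\frac12$ for $\eta\in V$, and $\eta(x)\le s$ for $\eta\in\Delta\setminus V$. Hence $x\in C_s$ and $\sigma(s,\theta)\ge(t+\frac12)(1-\varepsilon)$. Letting $\varepsilon\to0$ and then $s\to t$, we obtain $\sigma(t+,\theta)\ge t+\frac12$. Therefore $t\in\Gamma(h)$. □

For instance, a coercive quasiconvex function has no gap level on $\ell^2$ and at most countably many on $c_0$, while on $\ell^1$ its gap levels may fill a half-line.

Without separability, $\Gamma(h)$ need not be Suslin. Let $A\subset[1,+\infty[$ be any non-empty set. For $a\in A$, let $h_a$ be the function on $c_0$ built in case ii with $\Gamma(h_a)=\{a\}$, and let $\sigma_a$ be associated with it. On the $c_0$-sum of copies of $c_0$ indexed by $A$, set $h(x):=\sup_ah_a(x_a)$. For $t\ge0$ and $l=(l_a)$ in the dual, we have
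$$\sigma(t,l)=\sum_a\sigma_a(t,l_a),\qquad0\le\sigma_a(t,l_a)\le8t\|l_a\|,\qquad\sum_a\|l_a\|<+\infty.$$
Dominated convergence gives $\Gamma(h)=A$.

## 5. Consequences for the duality gap in convex programming

Consider a feasible ordinary convex program in $\mathbb R^N$ with constraints $f_1\le0,\dots,f_k\le0$. By [4, theorem 4.1], it has no Lagrangian duality gap for any finite convex objective if and only if $\max_if_i$ satisfies $\mathcal D(0)$. One convex function has at most one gap level. However, arbitrary Suslin sets reappear when the right-hand sides of several constraints move along a curve.

We denote by $K:=\{(y,z)\in\mathbb R^2\times\mathbb R:|y|\le z\}$ the Lorentz cone.

**Theorem 5.1.** *Let $A\subset\mathbb R$ be Suslin. There is a convex function $\Phi:\mathbb R\times\mathbb R^3\to\mathbb R$ such that, for every $a\in\mathbb R$, the function $q_a:=\Phi(a,\cdot)-a^2$ is non-negative and vanishes exactly on $K$, and the following are equivalent:*

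i. *$a\notin A$;*

ii. *$q_a$ satisfies $\mathcal D(0)$;*

iii. *for every convex $f:\mathbb R^4\to\mathbb R$, there is no duality gap in the program*
$$\operatorname{Inf}\,\{f(r,x)\,:\,\Phi(r,x)\le a^2,\ r\le a,\ -r\le-a\}.$$

*Proof.* Let $S$ be the unit circle, and let $u$, $w$ and $P$ be given by lemma 2.5. Put
$$l_\theta(y,z):=\langle\theta,y\rangle-z,\qquad W(\tau,\theta):=(\kappa(\tau)-u(\theta))^2+w(\theta)\in[0,2],$$
$$\Phi(r,x):=\sup_{\tau\in\mathbb R,\ \theta\in S}\ \big(2\tau r-\tau^2+W(\tau,\theta)\,l_\theta(x)_+\big).$$
The function $\Phi$ is finite and convex, and
$$q_a(x)=\sup_{\tau,\theta}\ \big(W(\tau,\theta)\,l_\theta(x)_+-(\tau-a)^2\big).\tag{5.1}$$
Thus $q_a\ge0$, and $q_a=0$ on $K$. If $x\notin K$, then $l_\theta(x)>0$ for some $\theta\notin P$, because $S\setminus P$ is dense by lemma 2.5.ii. Taking $\tau=a$ gives $q_a(x)>0$.

Statement iii means that $m_a:=\max\{\Phi-a^2,\,|r-a|\}$ satisfies $\mathcal D(0)$. Note that $\{m_a\le0\}=\{a\}\times K$ and $m_a(a,\cdot)=q_a$.

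Assume that $a\notin A$. Then $W(a,\theta)>0$ for every $\theta$. If $m_a(r,x)\le\varepsilon$, the choice $\tau=a$ in the definition of $\Phi$ gives
$$|r-a|\le\varepsilon,\qquad l_\theta(x)\le\frac{(1+2|a|)\,\varepsilon}{W(a,\theta)}\quad\text{for all }\theta\in S.$$
A linear form which is bounded above on $\{a\}\times K$ is the sum of a multiple of $r$ and of a non-negative combination of two forms $l_\theta$. By these estimates it does not jump at $0$. Hence $m_a$ satisfies $\mathcal D(0)$, and the same argument with $r=a$ applies to $q_a$.

Assume now that $a\in A$. Choose $\theta\in P$ with $u(\theta)=\kappa(a)$, and set $x_n:=(n\theta,n-1)$. Then
$$l_\eta(x_n)=1-n(1-\langle\eta,\theta\rangle)\le1,$$
and this number is positive only for $\eta$ in an arc $V_n$ which shrinks to $\theta$. Since $\kappa$ is $\frac1\pi$-Lipschitz, we have
$$W(\tau,\eta)\le(\tau-a)^2+2(u(\theta)-u(\eta))^2+w(\eta).$$
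As $w$ is upper semi-continuous and $w(\theta)=0$, formula (5.1) yields
$$0\le q_a(x_n)\le\sup_{\eta\in V_n}\big(2(u(\theta)-u(\eta))^2+w(\eta)\big)\longrightarrow0.$$
But $l_\theta(x_n)=1$, whereas $l_\theta\le0$ on $K$. So $l_\theta$ jumps at $0$ for both $q_a$ and $m_a$. □

Let $X_N$ be the Polish space of convex functions $h:\mathbb R^N\to[0,+\infty[$ with $h(0)=0$, endowed with the topology of uniform convergence on compact sets.

**Corollary 5.2.** *The set of functions in $X_N$ which fail $\mathcal D(0)$ is Suslin. It is Borel if and only if $N\le2$.*

*Proof.* For fixed $t\ge0$ and $n$, the function
$$(h,l)\mapsto\max\{l(x):|x|\le n,\ h(x)\le t\}$$
is upper semi-continuous. Hence $\sigma(0,l)$ and $\sigma(0+,l)$ are Borel functions of $(h,l)$. The set in question is thus the projection of the Borel set of pairs $(h,l)$ such that $|l|=1$ and $l$ jumps at $0$.

For $N=1$ this Borel set is empty. For $N=2$ its section over each $h$ has at most two points, by the proof of theorem 3.1 (see (3.1)). A Borel set with countable sections has a Borel projection, by the Lusin–Novikov theorem [7, 18.10].

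For $N\ge3$, apply theorem 5.1 to a non-Borel Suslin set $A$, and let $\pi:\mathbb R^N\to\mathbb R^3$ be a linear surjection. The map $a\mapsto q_a\circ\pi$ is continuous from $\mathbb R$ to $X_N$, and the preimage of our set under this map is $A$. □

We end with some comments on related work.

- For finite convex constraints in $\mathbb R^N$, real analyticity or strict convexity rules out a duality gap with any finite convex objective. This goes back to Rockafellar [11] and Kummer [8], and was extended by Champion [4, proposition 3.4] and Tseng [13]. The functions of theorem 3.2 are real analytic and are constant on no segment, and yet $\mathcal D(t)$ may fail for every $t$. So convexity cannot be replaced by quasiconvexity in these results, even at almost every level.

- Several generic statements about levels are known. Bolte, Hochart and Pauwels [2] prove that semi-algebraic inequality systems satisfy the Mangasarian–Fromovitz condition for all but finitely many positive diagonal perturbations. The behaviour of sublevel sets for the Painlevé–Kuratowski convergence is studied by Beer, Rockafellar and Wets [1], and by Daniilidis and Pang [5, §3.1], who derive a result of Sard type. These notions are local and do not control optimal values over unbounded sets: in theorem 3.2, the Slater and Mangasarian–Fromovitz conditions hold at every level.

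- Borwein, Burachik and Yao [3] characterize zero duality gap for a sum of convex functions under all linear perturbations. Ernst and Volle [15] characterize the objectives, and the feasible sets, for which the gap is always zero. Corollary 5.2 limits the form of any criterion for a given constraint function. For $N\ge3$, there is no sequence of Borel maps $h\mapsto l_n(h)$ on $X_N$ such that $\mathcal D(0)$ is equivalent to the absence of a gap for all the linear objectives $l_n(h)$.

- The construction in theorem 3.2 uses the classical fact that convexity imposes no continuity on the values of a convex function along a circle bounding its domain (see [10, §10]). In $\mathbb R^3$ the forms allowed by lemma 2.3 may fill such a circle, whereas in the plane at most two unit forms jump at a given level. This accounts for the difference between theorems 3.1 and 3.2.
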